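\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ran}{\mathcal{R}}

\title{On a short convergence proof for the relaxed greedy deterministic row and column methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For the relaxed greedy deterministic row (RGDR) and column (RGDC) methods of Wu, Cui and Zuo, we give a short proof of linear convergence. The earlier analysis estimates the greedy threshold and applies that estimate to each selected row. We use only the fact that no unselected loss exceeds the average of the selected ones. The value of the threshold and the relaxation parameter then drop out, and the proof reduces to two displayed estimates. The resulting convergence factors are never larger than the original ones, and an example shows that they can be smaller. The column theorem follows as an instance of the row theorem.
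\end{abstract}

\section{Introduction}
Given a nonzero real matrix $A$ and a real vector $b$, we study two iterations for the linear system
\begin{equation}\label{eq:sys}
Ax=b,\qquad A\in\R^{m\times n},\quad b\in\R^m .
\end{equation}
No relation between $m$ and $n$ is assumed.

Both iterations are projection methods \cite{GR}. They descend from the Kaczmarz and coordinate descent methods, whose randomized forms were analyzed by Strohmer and Vershynin \cite{SV} and by Leventhal and Lewis \cite{LL}. Bai and Wu \cite{BW1,BW2} restricted the random choice to indices whose loss, a normalized squared residual, reaches a greedy threshold. Chen and Huang \cite{CH1} used all such rows at once in their fast deterministic block Kaczmarz (FDBK) method, and gave a column counterpart in \cite{CH2}. Wu, Cui and Zuo \cite{WCZ} allowed a relaxation parameter in the threshold, and proved explicit linear rates for the resulting RGDR and RGDC methods.

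The proof in \cite{WCZ} works through the threshold. It normalizes the threshold to an auxiliary parameter, bounds each selected loss by means of that parameter, and then estimates the parameter using the largest loss. Estimates of the threshold also drive the related analyses of Li and Zhang \cite[Theorem 3.3]{LZ}, Xiao, Yin and Zheng \cite[Theorem 2.1]{XYZ}, and Wu, Zuo and Wang \cite[Theorem 4.2]{WZW}. The shortest argument of this kind known to us is due to Su, Han, Zeng and Xie \cite[Theorem 2.2]{SHZX}. It treats one row per step, and improves the rate by modifying the threshold.

Here we show that the threshold need not be estimated. The block step uses the selected losses through their average, and an average of the largest losses dominates all the remaining ones. This is a weighted form of the familiar fact that the $s$ largest entries in magnitude of a vector in $\R^m$ carry at least the fraction $s/m$ of its squared norm; see, e.g., \cite{SCJ}. A convergence factor containing such an unweighted fraction appears in the work of Zhang and Li \cite{ZL} on a sampled block method.

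Our other ingredients are known. The Pythagorean identity and the two singular value bounds are the same as in \cite{WCZ}. The view of a column method as a row method for $A^T$ is used in \cite{Du} for single columns, and is noted for FDBK in the introduction of \cite{WZW}.

Section \ref{sec:methods} recalls the two methods and the theorems of \cite{WCZ}. Section \ref{sec:proof} proves these theorems in a slightly stronger form. Section \ref{sec:example} gives an example separating the two arguments, and Section \ref{sec:end} concludes.

\medskip
\noindent\textbf{Notation.} We write $[m]=\{1,\dots,m\}$. The rows of $A$ are $\alpha_i^T$ and its columns are $\beta_j$. The submatrices with row set $U$ and column set $V$ are $A_{U,:}$ and $A_{:,V}$. Vector norms are Euclidean. The range, pseudoinverse and Frobenius norm of a matrix $M$ are $\Ran(M)$, $M^\dagger$ and $\|M\|_F$. If $M\ne0$, its largest and smallest nonzero singular values are $\sigma_{\max}(M)$ and $\sigma_{\min}(M)$. The singular value decomposition gives $\sigma_{\max}(M)\le\|M\|_F$ and
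\[
\|M^Tu\|\le\sigma_{\max}(M)\|u\|\quad\text{for all }u,\qquad
\|Mv\|\ge\sigma_{\min}(M)\|v\|\quad\text{for }v\in\Ran(M^T).
\]

\section{The relaxed greedy deterministic row and column methods}\label{sec:methods}
At an iterate $x^{(k)}$, the losses of row $i$ and column $j$ are
\[
\psi_i=\frac{|b_i-\alpha_i^Tx^{(k)}|^2}{\|\alpha_i\|^2},
\qquad
\varphi_j=\frac{|\beta_j^T(b-Ax^{(k)})|^2}{\|\beta_j\|^2}.
\]
We suppress their dependence on $k$, and assign the loss $0$ to a zero row or column.

\medskip
\noindent\textbf{The relaxed greedy selection.} \textit{For parameters $\theta_1,\theta_2\in[0,1]$, the selected rows and columns are}
\begin{align}
U_k&=\Big\{i\in[m]\ \Big|\ \psi_i\ge\theta_1\max_{l\in[m]}\psi_l+(1-\theta_1)\sum_{l\in[m]}\frac{\|\alpha_l\|^2}{\|A\|_F^2}\psi_l\Big\},\label{eq:U}\\
V_k&=\Big\{j\in[n]\ \Big|\ \varphi_j\ge\theta_2\max_{l\in[n]}\varphi_l+(1-\theta_2)\sum_{l\in[n]}\frac{\|\beta_l\|^2}{\|A\|_F^2}\varphi_l\Big\}.\label{eq:V}
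\end{align}

\noindent\textbf{The RGDR method} \cite{WCZ}. \textit{Let $\eta_k$ agree with $b-Ax^{(k)}$ on $U_k$ and vanish elsewhere, and set}
\begin{equation}\label{eq:RGDR}
x^{(k+1)}=x^{(k)}+\frac{\eta_k^T(b-Ax^{(k)})}{\|A^T\eta_k\|^2}A^T\eta_k .
\end{equation}

\noindent\textbf{The RGDC method} \cite{WCZ}. \textit{Let $\xi_k$ agree with $A^T(b-Ax^{(k)})$ on $V_k$ and vanish elsewhere, and set}
\begin{equation}\label{eq:RGDC}
x^{(k+1)}=x^{(k)}+\frac{\xi_k^TA^T(b-Ax^{(k)})}{\|A\xi_k\|^2}\xi_k .
\end{equation}

Each method stops if all its losses vanish, and its sequence is then regarded as constant. The estimates below concern the steps taken before this happens. They involve the total weights of the indices with nonzero loss,
\[
\epsilon_k=\sum_{i:\,\psi_i>0}\|\alpha_i\|^2\le\|A\|_F^2,
\qquad
\varepsilon_k=\sum_{j:\,\varphi_j>0}\|\beta_j\|^2\le\|A\|_F^2 .
\]
The results to be reproved are the following.

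\begin{theorem}[{\cite[Theorem 3.1]{WCZ}}]\label{thm:oldrow}
Suppose that \eqref{eq:sys} is consistent and $x^{(0)}\in\Ran(A^T)$. The RGDR iterates tend to the least-norm solution $A^\dagger b$, and for $k\ge1$,
\begin{equation}\label{eq:oldrow}
\|x^{(k+1)}-A^\dagger b\|^2\le
\Big(1-\tau_k\frac{\|A_{U_k,:}\|_F^2}{\|A\|_F^2}\,\frac{\sigma_{\min}^2(A)}{\sigma_{\max}^2(A_{U_k,:})}\Big)
\|x^{(k)}-A^\dagger b\|^2,
\end{equation}
where $\tau_k=\theta_1\|A\|_F^2/\epsilon_k+1-\theta_1$.
\end{theorem}

\begin{theorem}[{\cite[Theorem 3.2]{WCZ}}]\label{thm:oldcol}
For arbitrary $b$ and $x^{(0)}$, and for $k\ge1$, the RGDC iterates satisfy
\begin{equation}\label{eq:oldcol}
\|Ax^{(k+1)}-AA^\dagger b\|^2\le
\Big(1-\gamma_k\frac{\|A_{:,V_k}\|_F^2}{\|A\|_F^2}\,\frac{\sigma_{\min}^2(A)}{\sigma_{\max}^2(A_{:,V_k})}\Big)
\|Ax^{(k)}-AA^\dagger b\|^2,
\end{equation}
where $\gamma_k=\theta_2\|A\|_F^2/\varepsilon_k+1-\theta_2$. When the least-squares solution is unique, that is, when $A$ has full column rank, they tend to this solution $A^\dagger b$.
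\end{theorem}

In \cite{WCZ} the rank condition is implicit in the reference to a unique least-squares solution. Remark \ref{rem:rank} shows that it is necessary, and also treats rank-deficient matrices.

\section{Convergence analyses of RGDR and RGDC}\label{sec:proof}
We prove a row estimate free of the relaxation parameter, and then read off the column estimate from it.

\begin{theorem}\label{thm:row}
Suppose that \eqref{eq:sys} is consistent and $x^{(0)}\in\Ran(A^T)$. For every $\theta_1\in[0,1]$, the RGDR iterates are well defined and tend to $A^\dagger b$, and for $k\ge0$,
\begin{equation}\label{eq:row}
\|x^{(k+1)}-A^\dagger b\|^2\le
\Big(1-\frac{\|A_{U_k,:}\|_F^2}{\epsilon_k}\,\frac{\sigma_{\min}^2(A)}{\sigma_{\max}^2(A_{U_k,:})}\Big)
\|x^{(k)}-A^\dagger b\|^2 .
\end{equation}
\end{theorem}

\begin{proof}
Put $e=A^\dagger b-x^{(k)}$, so that $b-Ax^{(k)}=Ae$. The vectors $A^\dagger b$ and $x^{(0)}$ and all corrections lie in $\Ran(A^T)$, and hence so does $e$. In particular, the method stops exactly when $e=0$. Let $e\ne0$. The threshold in \eqref{eq:U} is then positive and at most the largest loss, so $U_k$ is nonempty and the selected losses are positive.

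Put $B=A_{U_k,:}$ and $p=\|Be\|^2/\|B\|_F^2$. This number is the average of the selected losses with weights $\|\alpha_i\|^2$. Every unselected loss is smaller than every selected one, and so is smaller than $p$. Therefore
\begin{equation}\label{eq:key}
\sigma_{\min}^2(A)\|e\|^2\le\|Ae\|^2
=p\sum_{i\in U_k}\|\alpha_i\|^2+\sum_{i\notin U_k,\ \psi_i>0}\psi_i\|\alpha_i\|^2
\le p\,\epsilon_k .
\end{equation}
The direction $d=A^T\eta_k=B^TBe$ satisfies $d^Te=\|Be\|^2>0$. Thus $d\neq 0$, and the step \eqref{eq:RGDR} replaces $e$ by $e-(d^Te/\|d\|^2)d$. By the Pythagorean theorem,
\begin{equation}\label{eq:step}
\|e\|^2-\|x^{(k+1)}-A^\dagger b\|^2
=\frac{\|Be\|^4}{\|B^TBe\|^2}
\ge\frac{\|Be\|^2}{\sigma_{\max}^2(B)}
=\frac{\|B\|_F^2}{\sigma_{\max}^2(B)}\,p .
\end{equation}
Inserting the lower bound for $p$ from \eqref{eq:key} gives \eqref{eq:row}. Since $\sigma_{\max}(B)\le\|B\|_F$ and $\epsilon_k\le\|A\|_F^2$, the factor in \eqref{eq:row} is at most $1-\sigma_{\min}^2(A)/\|A\|_F^2<1$ for every $k$, which proves convergence.
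\end{proof}

Theorem \ref{thm:oldrow} follows at once. Indeed, $\tau_k$ is a convex combination of $1$ and $\|A\|_F^2/\epsilon_k\ge1$, so $\tau_k/\|A\|_F^2\le1/\epsilon_k$. No further calculation is needed to see that the factors are nonnegative, since they bound a ratio of squared norms from above.

\begin{theorem}\label{thm:col}
For arbitrary $b$, $x^{(0)}$ and $\theta_2\in[0,1]$, the RGDC iterates are well defined, $Ax^{(k)}\to AA^\dagger b$, and for $k\ge0$,
\begin{equation}\label{eq:col}
\|Ax^{(k+1)}-AA^\dagger b\|^2\le
\Big(1-\frac{\|A_{:,V_k}\|_F^2}{\varepsilon_k}\,\frac{\sigma_{\min}^2(A)}{\sigma_{\max}^2(A_{:,V_k})}\Big)
\|Ax^{(k)}-AA^\dagger b\|^2 .
\end{equation}
If $A$ has full column rank, then $x^{(k)}\to A^\dagger b$.
\end{theorem}

\begin{proof}
The system $A^Tz=A^Tb$ is consistent, with least-norm solution $(A^T)^\dagger A^Tb=AA^\dagger b$. Its rows are the $\beta_j^T$, and its residual at $z^{(k)}=Ax^{(k)}$ is $A^T(b-Ax^{(k)})$. Its row losses are therefore the $\varphi_j$, and with parameter $\theta_2$ its selected set is $V_k$. Multiplying \eqref{eq:RGDC} by $A$ shows that $z^{(k)}$ is the RGDR sequence for this system, started at $z^{(0)}\in\Ran(A)$. Theorem \ref{thm:row} now gives all assertions but the last. For that one, full column rank gives $x^{(k)}=A^\dagger z^{(k)}\to A^\dagger AA^\dagger b=A^\dagger b$.
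\end{proof}

As before, $\gamma_k/\|A\|_F^2\le1/\varepsilon_k$, and Theorem \ref{thm:oldcol} follows. This completes the proof of both theorems of \cite{WCZ}.

\begin{remark}
The proof of Theorem \ref{thm:row} needs only that $U_k$ is a nonempty set of indices with positive losses, none of which is exceeded by an unselected loss. So \eqref{eq:row} also holds when the update \eqref{eq:RGDR} is combined with the rule $\psi_i\ge c\max_l\psi_l$, $0<c\le1$, of Niu and Zheng \cite{NZ}, or with the choice of the $s\ge1$ largest positive losses. The rule may change from step to step. The same applies to \eqref{eq:col}.
\end{remark}

\begin{remark}
The factor in \eqref{eq:row} is strictly smaller than that in \eqref{eq:oldrow} exactly when $\theta_1<1$ and $\epsilon_k<\|A\|_F^2$. In particular, the two agree when no residual entry vanishes. For FDBK, the case $\theta_1=1/2$, the bound of Chen and Huang \cite{CH1} also distinguishes selected from unselected rows, through an additional parameter; see its restatement in \cite[Theorem 2.2]{WZW}. We make no comparison with that refinement.
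\end{remark}

\begin{remark}\label{rem:rank}
Suppose that $Av=0$ for some $v\ne0$. Adding $v$ to $x^{(0)}$ adds $v$ to every RGDC iterate, so the iterates cannot tend to $A^\dagger b$ from every initial guess. They do always tend to some least-squares solution. To see this, put $C=A_{:,V_k}$. The correction $x^{(k+1)}-x^{(k)}$ is supported on $V_k$, where it is a multiple of $C^T(b-Ax^{(k)})\in\Ran(C^T)$. Hence
\[
\sigma_{\min}(C)\,\|x^{(k+1)}-x^{(k)}\|\le\|Ax^{(k+1)}-Ax^{(k)}\| .
\]
The right-hand side is bounded by a geometrically decaying sequence, because the factors in \eqref{eq:col} are at most $1-\sigma_{\min}^2(A)/\|A\|_F^2$. Only finitely many matrices $C$ occur, so the corrections are absolutely summable. The limit $x^{(\infty)}$ satisfies $Ax^{(\infty)}=AA^\dagger b$, and is thus a least-squares solution.
\end{remark}

\section{An illustrative example}\label{sec:example}
The following exact computation shows that \eqref{eq:row} can hold with equality at a step where \eqref{eq:oldrow} does not.

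\begin{example}
Let $A$ be the $3\times3$ identity matrix, $b=(4,3,12)^T$, $x^{(0)}=0$ and $\theta_1=0$. The initial losses are $16,9,144$ and the threshold is $169/3$, so $U_0=\{3\}$ and $x^{(1)}=(0,0,12)^T$. The losses are now $16,9,0$ and the threshold is $25/3$. Hence $U_1=\{1,2\}$, $\epsilon_1=2$ and $x^{(2)}=b$. At $k=1$ the factor in \eqref{eq:row} is $0$, while the factor in \eqref{eq:oldrow} is $1/3$.
\end{example}

At this step the squared error falls by $25$, and the average $p=25/2$ certifies the whole decrease in \eqref{eq:step}. Any common lower bound for the two selected losses is at most $9$, and in place of $p$ it would certify a decrease of at most $18$. Thus even exact knowledge of the threshold would not give \eqref{eq:row} by the row-by-row argument.

\section{Conclusions}\label{sec:end}
The linear convergence of RGDR rests on two estimates for the average $p$ of the selected losses. By \eqref{eq:key}, $p$ controls the current squared error, and by \eqref{eq:step}, one step reduces the squared error by at least $p\,\|B\|_F^2/\sigma_{\max}^2(B)$. Neither estimate involves the value of the threshold, and RGDC needs no separate one. The relaxation parameter affects these bounds only through the block that it selects. How best to choose it, a question raised in \cite{WCZ}, is not settled here.

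\end{document}
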